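\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\orig}{{\tt WaterfallUCB1}}
\newcommand{\alg}{{\tt SharingUCB1}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Waterfall Bandits Spiral Down:\\ The Cost of Sharing Feedback Across Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The answer of an ad network to one price determines its answers to many other prices. Kveton et al.\ (2019) suggested using these implied answers in the statistics of their algorithm $\orig$, and left open whether this improves its regret bound. We show that counting them destroys the bound, and not only in the worst case. Take any number of ad networks, any acceptance probabilities bounded away from zero and one, and a fine enough grid of prices above a positive floor. With either the exact or the greedy oracle, the algorithm almost surely ends up offering the \emph{lowest} price to every ad network forever. Without a floor, we find the exact rate of the decline for one ad network with uniform valuations. On the grid that Kveton et al.\ recommend, the $n$-step revenue falls from $(1/4-o(1))\,n$ to $(2+o(1))\,n/\log n$.
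\end{abstract}

\section{Introduction}

A publisher who sells an ad slot by a \emph{waterfall} assigns a price to each ad network and approaches the ad networks one by one until an offer is taken. Kveton et al.\ \cite{kveton} showed that the order and the prices can be learned online. Their algorithm $\orig$ estimates one acceptance probability for each of $K$ ad networks and $M$ prices, and has $O(MK\sqrt{n\log n})$ regret in $n$ steps.

The algorithm appears to waste data, because each answer implies others:
\begin{itemize}
\item A sale at price $p$ shows that the valuation was at least $p$. This settles the answer at all lower prices.
\item A rejection at price $p$ shows that the valuation was below $p$. This settles the answer at all higher prices.
\end{itemize}
The open problem in \cite{kveton} is to build these two facts into the update of the statistics and to prove a better regret bound. We study the direct implementation, which counts every implied answer as an observation, and call it $\alg$.

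Every answer that $\alg$ records is correct. However, whether an answer is recorded depends on the answer, and so the estimates are biased. The bias has both signs, since sales push estimates up and rejections push them down. One might therefore expect the prices to settle somewhere near the optimum. We prove that they go to the bottom of the price range, wherever the optimum is.

\begin{itemize}
\item For any $K$, and on every non-degenerate instance with a fine enough grid of spacing $\Delta$, $\alg$ offers only the lowest price after $O(\Delta^{-2}\log(1/\Delta))$ steps in expectation. This holds even if the offline problem is solved exactly (Theorem~\ref{thm:main}).
\item For the greedy oracle, we give an explicit condition on the grid that forces the same limit. Grids with nine prices can satisfy it (Theorem~\ref{thm:greedy}).
\item When the grid reaches down to zero, the price keeps falling. For one ad network with uniform valuations, the $n$-step revenue is $(1+o(1))\,n/\log(n/M^2)$. This holds for all polynomial grid sizes below $\sqrt n$, the range in which the bound for $\orig$ is sublinear (Theorem~\ref{thm:rate}).
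\item The regret remains linear if the implied answers get a small fixed weight (Proposition~\ref{prop:weights}).
\end{itemize}

\section{Selling in the Waterfall}
\label{sec:model}

We use the model of \cite{kveton}. The ad networks are $[K]=\{1,\dots,K\}$ and the prices are $Q=\{q_1<\dots<q_M\}\subset[0,1]$, with $M\ge2$. Ad network $a$ has a random valuation $v_a\in[0,1]$, independent of the others, and accepts price $p$ with probability $\bar w(a,p)=P(v_a\ge p)$. An \emph{action} $A$ consists of an order $a_1,\dots,a_K$ and prices $p_1,\dots,p_K\in Q$. Its expected revenue under acceptance probabilities $u$ is
\[
f(A,u)=\sum_{i=1}^K\Big[\prod_{j<i}(1-u(a_j,p_j))\Big]u(a_i,p_i)\,p_i\,.
\]
Let $A^\ast$ maximize $f(A,\bar w)$. For given prices, the best order is by descending price, because the publisher then collects the highest price that would be accepted. We call such an action \emph{sorted}.

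\subsection{Oracles}

An \emph{oracle} maps $u$ to a sorted action. We consider two kinds.

The \emph{greedy oracle} of \cite{kveton} assigns to each ad network $a$ a price that maximizes $p\,u(a,p)$. A \emph{locally optimal oracle} returns an action whose value $f(\cdot,u)$ cannot be increased by changing one price and sorting again. In particular, every exact oracle is locally optimal. For $K=1$, the two kinds coincide. Ties may be broken arbitrarily.

For both kinds, the price of ad network $a$ attains
\begin{equation}
G(a)=\max_{p\in Q}\ \phi_a(p)\,u(a,p)
\label{eq:gain}
\end{equation}
for a $1$-Lipschitz function $\phi_a:[0,1]\to[0,1]$. We call $G(a)$ the \emph{gain} of $a$. For the greedy oracle, $\phi_a(p)=p$. For a locally optimal oracle, let $W_a$ be the highest price that would be accepted, under $u$, by an ad network other than $a$, or zero if there is none. Giving price $p$ to $a$ and sorting yields $\E[W_a]+u(a,p)\,\E[(p-W_a)^+]$. So we take $\phi_a(p)=\E[(p-W_a)^+]$.

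\section{Waterfall Bandit}

The publisher does not know $\bar w$. In step $t$, it chooses an action $A_t$ and fresh valuations are drawn. It observes the position $B_t$ of the first acceptance, with $B_t=\infty$ if there is none. For $\gamma\in(0,1]$, the \emph{scaled regret} is
\[
R^\gamma(n)=n\gamma f(A^\ast,\bar w)-\E\Big[\sum_{t=1}^n f(A_t,\bar w)\Big]\,.
\]
With a $\gamma$-approximation oracle, $\orig$ satisfies \cite[Theorem 1]{kveton}
\begin{equation}
R^\gamma(n)\le 4MK\sqrt{1.5\,n\log n}+\gamma\tfrac{\pi^2}{3}MK\,.
\label{eq:old}
\end{equation}

All counts with subscript $t$ refer to steps $1,\dots,t-1$. Let $N_t(a,p)$ be the number of steps in which $a$ is assigned price $p$, whether or not it is contacted. Among these, let $s_t(a,p)$ count the sales to $a$ and $d_t(a,p)$ the rejections by $a$. We write $N^{\ge}_t(a,p)$ and $N^{\le}_t(a,p)$ for the sums of $N_t(a,x)$ over $x\ge p$ and $x\le p$.

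\section{$\alg$ Algorithm}

The observed and implied acceptances and rejections of price $p$ number
\[
S_t(a,p)=\sum_{x\ge p}s_t(a,x)\,,\qquad D_t(a,p)=\sum_{x\le p}d_t(a,x)\,.
\]
Let $T_t=S_t+D_t$ and $\hat w_t=S_t/T_t$, with $\hat w_t=1$ if $T_t=0$. As in \cite{kveton}, each pair $(a,p)$ also has one initial observation $\sigma(a,p)\in\{0,1\}$. Its upper confidence bound is
\begin{equation}
U_t=\min\Big\{1,\ \frac{S_t+\sigma}{T_t+1}+\sqrt{\frac{\ell_t}{T_t+1}}\Big\}\,,\qquad \ell_t=1.5\log\max\{t-1,2\}\,.
\label{eq:ucb}
\end{equation}
The maximum in $\ell_t$ only keeps the radius defined and positive in the first two steps. Otherwise, Algorithm~\ref{alg} differs from $\orig$ in the update alone.

\begin{algorithm}[t]
\caption{Algorithm $\alg$.}
\label{alg}
\begin{algorithmic}
\STATE Offer each price to each ad network once and store the answers in $\sigma$
\STATE $S\gets0$, $D\gets0$
\FOR{$t=1,\dots,n$}
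\STATE Compute $U_t$ by \eqref{eq:ucb} and let $A_t$ be the output of the oracle on $U_t$
\STATE Run the waterfall $A_t=((a_i)_{i\in[K]},(p_i)_{i\in[K]})$ and observe $B_t$
\FOR{$i=1,\dots,\min\{B_t,K\}$}
\IF{$i=B_t$}
\STATE Add one to $S(a_i,p)$ for all $p\le p_i$
\ELSE
\STATE Add one to $D(a_i,p)$ for all $p\ge p_i$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $1\le\ell_t\le1.5\log(t+1)$, we have
\begin{equation}
\hat w_t\ \le\ U_t\ \le\ \min\Big\{1,\ \hat w_t+\sqrt{6\log(t+1)/T_t}\Big\}\,.
\label{eq:sandwich}
\end{equation}
Theorems~\ref{thm:main} and~\ref{thm:greedy} use nothing else about $U_t$. So they also hold for any narrower confidence radius, including zero.

\section{Analysis}

Our main result is that the prices reach the floor $q_1$ and stay there.

\begin{theorem}
\label{thm:main}
For every $K\ge1$ and $\omega\in(0,1/2)$, there are $\Delta_0,C>0$ such that the following holds. Let the prices be equally spaced, with spacing $\Delta\le\Delta_0$ and $q_1\ge\omega$. Let $\omega\le\bar w(a,p)\le1-\omega$ for all $a\in[K]$ and $p\in Q$. Run $\alg$ forever with the greedy oracle or a locally optimal oracle, and let $\tau$ be the last step in which some ad network is assigned a price above $q_1$. Then
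\[
\E[\tau]\le C\Delta^{-2}\log(1/\Delta)\,.
\]
In particular, $R^\gamma(n)\ge n\,(\gamma f(A^\ast,\bar w)-q_1)-C\Delta^{-2}\log(1/\Delta)$ for all $n$ and $\gamma$.
\end{theorem}

\begin{proof}[Proof sketch]
The complete proof is in Appendix~\ref{app:main}. It starts from a comparison of neighboring prices. Sales at $p$ help the next lower price as much as they help $p$, while rejections at $p$ hurt only $p$.

\begin{lemma}
\label{lem:key}
Fix an ad network and a step. Let $p'<p$ be adjacent prices with $T(p)>0$. Then $\hat w(p')\ge\hat w(p)\,(1+d(p)/T(p))$. If $S(p)>0$, then also
\[
\frac1{\hat w(p)}-\frac1{\hat w(p')}\ge\frac{d(p)}{S(p)}\,.
\]
\end{lemma}

Suppose that the gain of an ad network is bounded away from zero. By the lemma, the oracle prefers $p$ to $p'$ only while $p$ accounts for an $O(\Delta)$ fraction of the offers at prices $p$ and above. There are at most $1/\Delta$ prices above $q_1$. So the number of offers above $q_1$ can grow by a factor of only $(1+O(\Delta))^{1/\Delta}=O(1)$, however long the algorithm runs.

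For the greedy oracle, the floor price guarantees such a gain. For the exact oracle it does not, because another ad network may appear certain to accept a higher price. Most of the proof goes into excluding this, by an induction from the top of the price range to the bottom.
\end{proof}

Theorem~\ref{thm:main} assumes nothing about the shape of the valuation distributions. Its constants are poor, especially for locally optimal oracles, where the induction iterates exponentials. For the greedy oracle, we can say explicitly how fine the grid needs to be.

\begin{theorem}
\label{thm:greedy}
Let $q_1>0$ and $0<\bar w<1$ on $[K]\times Q$. Run $\alg$ with the greedy oracle. If ad network $a$ satisfies
\begin{equation}
(q_j-q_{j-1})\,\frac{\bar w(a,q_j)}{1-\bar w(a,q_j)}<q_1\,\bar w(a,q_1)\qquad\text{for all }j\ge2\,,
\label{eq:mesh}
\end{equation}
then almost surely it is assigned $q_1$ in all but finitely many steps.
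\end{theorem}

The proof is in Appendix~\ref{app:greedy}. Since $\bar w(a,\cdot)$ is non-increasing, \eqref{eq:mesh} holds whenever all gaps in $Q$ are smaller than $q_1(1-\bar w(a,q_1))$.

To compete with continuous prices, Kveton et al.\ use a uniform grid on $[0,1]$ with $M=n^{1/4+o(1)}$ points. Such a grid has no fixed floor. The next theorem shows what happens then.

\begin{theorem}
\label{thm:rate}
Let $K=1$, let the valuation be uniform on $[0,1]$, and let $Q=\{1/M,2/M,\dots,1\}$, where $M=n^{\mu+o(1)}$ for a fixed $\mu\in(0,1/2)$. As $n\to\infty$, $\alg$ with the exact oracle earns
\[
\E\Big[\sum_{t=1}^n f(A_t,\bar w)\Big]=(1+o(1))\,\frac{n}{\log(n/M^2)}\,.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The complete proof is in Appendix~\ref{app:rate}. A price below all rejected prices has estimate one, so the algorithm walks down the grid. The confidence radius delays it for about $M^2$ steps. At a later step $t$, leaving a small price $p$ takes about $t/(Mp)$ rejections, and hence $t/(Mp^2)$ offers. So $\log t$ grows like $1/p$. The delicate part is to show that the algorithm never returns to much higher prices.
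\end{proof}

Adding the price zero to $Q$ changes nothing, as it is never chosen. On the same instance, $\orig$ earns $(1/4-o(1))\,n$ by \eqref{eq:old}. Thus sharing loses all but a vanishing fraction of the revenue, and $R^\gamma(n)=(\gamma/4-o(1))\,n$ for every fixed $\gamma>0$.

A natural repair is to trust the implied answers less. It does not restore sublinear regret.

\begin{proposition}
\label{prop:weights}
Let $K=1$ and let the oracle be exact. Count implied acceptances with weight $\alpha\in(0,1]$ and implied rejections with weight $\beta\in[0,1]$. If the optimal price $q_j$ is unique, $j\ge2$, and $q_{j-1}>q_j\bar w(q_j)$, then $R^1(n)=\Omega(n)$.
\end{proposition}

\begin{proof}
Suppose that, for infinitely many $n$, at most $\varepsilon n$ of the first $n$ offers differ from $q_j$. For such $n$ and all $t\in[n/2,n]$, the strong law of large numbers gives
\[
U_t(q_j)\le\bar w(q_j)+O(\varepsilon)+o(1)\,,\qquad U_t(q_{j-1})\ge1-O(\varepsilon/\alpha)\,.
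\]
For a small fixed $\varepsilon$, price $q_j$ is then offered in none of these steps, a contradiction. So almost surely more than $\varepsilon n$ offers are suboptimal for all large $n$. Fatou's lemma completes the proof.
\end{proof}

\section{Examples}

We illustrate Theorem~\ref{thm:greedy} on grids of ordinary size. The numbers below are proved limits and do not come from simulations.

\subsection{Uniform Valuations}

Let the valuations be uniform between zero and one dollar, and let $Q=\{0.10,0.11,\dots,0.99\}$. The left side of \eqref{eq:mesh} is at most $0.01\cdot0.89/0.11<0.081$, and the right side is $0.09$. So all prices converge to ten cents. With one ad network, the revenue per step converges to $0.09$ dollars, while the optimum is $0.25$. With four, its limit is below $0.10$ dollars, while the greedy oracle with known $\bar w$ earns more than $0.46$.

\subsection{Ad Networks That Ignore the Price}

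In the real-data model of \cite{kveton}, an ad network accepts all positive prices up to its bid with the same probability. Let that probability be $1/9$, let the bid be one dollar, and let $Q=\{0.2,0.3,\dots,1\}$. Condition \eqref{eq:mesh} reads $0.1/8<0.2/9$, which holds. The price converges to $0.2$, although a lower price brings no additional sales. With one ad network, the publisher loses $80\%$ of the revenue.

\section{Related Work}

Bandit pricing goes back at least to Kleinberg and Leighton \cite{kl}. After \cite{kveton}, Singla and Wang \cite{sw} bounded the regret of sequential posted pricing with continuous prices and a fixed order. Agarwal et al.\ \cite{agnz} gave a general method that covers waterfalls with finitely supported valuations and accept/reject feedback. Hu and Ghuge \cite{hg} proved lower bounds for particular optimistic algorithms under semi-bandit feedback, which concern the dependence on the number of items. We know of no earlier analysis of the update suggested in \cite{kveton}.

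Monotone demand has been used successfully in other ways. Trov\`o et al.\ \cite{trovo} tighten the confidence bound of a price with observations at lower prices, and Misra et al.\ \cite{misra} use revealed preferences to discard dominated prices. Our results do not apply to these methods.

The estimator $\hat w$ is old. It is the cumulative method of Reed and Muench \cite{rm} for dose--response experiments, and its bias as an estimate of the response curve is not our discovery. Our contribution is to determine what happens when the estimator also chooses the next experiment.

We borrow the term \emph{spiral-down} from Cooper et al.\ \cite{chk}, whose work is the closest in spirit. They show that the revenue of an airline can decline systematically when its forecasts ignore how customers react to the available fares. In our setting, the demand model is correct and the algorithm explores. The decline comes from the rule that decides which true answers are counted.

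\section{Conclusions}

Counting implied answers cannot improve the regret bound of $\orig$. On fine grids it drives all prices to the floor. Without a floor, it can reduce the revenue to order $n/\log n$.

This does not mean that monotonicity must be ignored. For instance, one may replace each upper confidence bound in $\orig$ by the smallest bound at the same or a lower price. The new bound lies between $\bar w$ and the old one whenever the old bounds are valid, so the proof of \eqref{eq:old} still applies.

Several questions remain. Theorem~\ref{thm:main} does not cover the LP oracle of \cite{kveton}, which need not be locally optimal. We do not know the true size of $\Delta_0$ for the exact oracle. Finally, we proved the exact rate only for one ad network with uniform valuations.

\clearpage
\appendix

\section{Appendix: Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
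If $S(p)=0$, then $\hat w(p)=0$ and there is nothing to prove. Otherwise, $S(p')\ge S(p)$ and $D(p')=D(p)-d(p)$ give
\[
\frac1{\hat w(p')}=1+\frac{D(p')}{S(p')}\le\frac{T(p)-d(p)}{S(p)}\,.
\]
Both claims follow.
\end{proof}

In this appendix, a \emph{constant} depends only on $K$ and $\omega$. We require $\Delta$ to be smaller than finitely many positive constants, and this defines $\Delta_0$.

We first remove the randomness. Let $\kappa=\omega^K/2$. Given the past and the current action, each ad network buys with probability at least $2\kappa$, and is observed to reject with probability at least $2\kappa$. An indicator $\xi$ with mean at least $2\kappa$ satisfies $\E[e^{-\xi}]\le e^{-\kappa}$. So $\exp(\kappa N_t-s_t)$ and $\exp(\kappa N_t-d_t)$ are supermartingales for each $(a,p)$. By the maximal inequality,
\[
X=\sup_{t,a,p}\big(\kappa N_t(a,p)-\min\{s_t(a,p),d_t(a,p)\}\big)\ge0
\]
satisfies $P(X>x)\le2KMe^{-x}$. For a large constant $C_0$, let
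\[
t_0=\big\lceil C_0\Delta^{-2}(X+\log(1/\Delta))\big\rceil\,.
\]
Since $M\le2/\Delta$, we have $\E[t_0]=O(\Delta^{-2}\log(1/\Delta))$. It remains to show that $\tau=O(t_0)$ on every sample path with $X<\infty$.

Let $t\ge t_0$. Then $MX\le\Delta t$ and $1\le\Delta t$. For every $(a,p)$, it follows that
\[
\kappa N_t^\ge-\Delta t\le S_t\le N_t^\ge\,,\qquad \kappa N_t^\le-\Delta t\le D_t\le N_t^\le\,.
\]
As $N_t^\ge+N_t^\le\ge t-1$, we get $\kappa t/2\le T_t\le t$. By \eqref{eq:sandwich} and the choice of $C_0$, we have $\hat w_t\le U_t\le\hat w_t+\Delta$. Therefore
\begin{align}
\frac{\kappa N_t^\ge}{t}-\Delta\ \le\ &U_t\ \le\ \frac{2N_t^\ge}{\kappa t}+\Delta\,,\label{eq:B1}\\
\frac{\kappa N_t^\le}{t}-2\Delta\ \le\ 1-{}&U_t\ \le\ \frac{2N_t^\le}{\kappa t}\,.\label{eq:B2}
\end{align}

For a constant $g\in(0,1]$, call step $t$ \emph{$g$-flat} for $a$ if $a$ is assigned a price $p>q_1$ with
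\[
U_t(a,p)\ge g\,,\qquad U_t(a,p-\Delta)\le(1+\Delta/g)\,U_t(a,p)\,.
\]

\begin{lemma}
\label{lem:flat}
Let $a$ be assigned $p>q_1$ in step $t\ge t_0$.

(a) Let $\phi$ be $1$-Lipschitz with $\phi(p)\le1$. If $\phi(p)U_t(a,p)$ is at least $g$ and at least $\phi(p-\Delta)U_t(a,p-\Delta)$, then the step is $g$-flat for $a$. In particular, this holds if the gain of $a$ is at least $g$.

(b) If the step is $g$-flat for $a$, then
\[
N_{t+1}(a,p)\le\frac{5\Delta t}{\kappa g}\,,\qquad t\le\frac{4N_t^\ge(a,p)}{\kappa g}\,.
\]
\end{lemma}

\begin{proof}
Write $U=U_t(a,p)$, $U'=U_t(a,p-\Delta)$, and $d=d_t(a,p)$.

(a) Clearly $U\ge g$. Also $\phi(p)U\ge(\phi(p)-\Delta)U'\ge\phi(p)U'-\Delta$. Hence $U'-U\le\Delta/\phi(p)\le\Delta U/g$.

(b) Lemma~\ref{lem:key} gives $U'\ge(U-\Delta)(1+d/t)\ge U(1+d/t)-2\Delta$. Flatness then implies $d/t\le3\Delta/g$. The first bound follows from $N_{t+1}(a,p)\le(d+X)/\kappa+1$. The second follows from \eqref{eq:B1}, $U\ge g$, and $\Delta\le g/2$.
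\end{proof}

\begin{lemma}
\label{lem:growth}
Let $t_0\le t_1\le t_2$ be integers, and let the gain of $a$ be at least $g$ in all steps of $[t_1,t_2)$. Then $N^\ge_{t_2}(a,q_2)\le\Lambda(g)\,t_1$, where $\Lambda(g)=\exp(40/(\kappa g)^2)$.
\end{lemma}

\begin{proof}
Let $Y_j$ be $t_1$ plus the number of steps in $[t_1,t_2)$ that assign to $a$ a price of at least $q_j$, and let $Y_{M+1}=t_1$. Then $Y_j\ge N_{t_2}^\ge(a,q_j)$. For $j\ge2$, apply Lemma~\ref{lem:flat} to the last of these steps that assigns $q_j$, if there is one. We get $Y_j-Y_{j+1}\le c\Delta Y_j$ with $c=20/(\kappa g)^2$. As $c\Delta\le1/2$, this gives $Y_j\le e^{2c\Delta}Y_{j+1}$. Multiply over $j=2,\dots,M$ and use $(M-1)\Delta\le1$.
\end{proof}

The next two lemmas are needed only for locally optimal oracles. We write $\phi_{k,a}$ for the function in \eqref{eq:gain} at step $k$.

\begin{lemma}
\label{lem:rare}
For all constants $\psi,\varepsilon\in(0,1]$, there is a constant $\Gamma\ge1$ with the following property. Let $y\in Q\setminus\{q_1\}$ and let $t\ge\Gamma t_0$ be a step. Suppose that $\phi_{k,a}(y)\ge\psi$ for all $a$ and all steps $k\in[t/\Gamma,t]$. Then some step $t'\in[t/\Gamma,t]$ has $N^\ge_{t'}(a,y)\le\varepsilon t'$ for all $a$.
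\end{lemma}

\begin{proof}
By induction on $i$, we find a constant $\Gamma_i(\varepsilon)$ that gives the conclusion for any $i$ specified ad networks.

\noindent\textbf{Induction base:} Let $g=\psi\kappa\varepsilon/2$ and $\Gamma_1(\varepsilon)=2\Lambda(g)/\varepsilon$. Suppose that $N_k^\ge(a,y)>\varepsilon k$ for all steps $k\in[t/\Gamma_1,t]$. By \eqref{eq:B1}, $U_k(a,y)\ge\kappa\varepsilon/2$, so the gain of $a$ is at least $g$ in these steps. Lemma~\ref{lem:growth} gives $N_t^\ge(a,y)\le\Lambda(g)\lceil t/\Gamma_1\rceil\le\varepsilon t$, a contradiction.

\noindent\textbf{Induction step:} Write $\Gamma_i=\Gamma_i(\varepsilon)$ and let $\Gamma_{i+1}(\varepsilon)=\Gamma_i\,\Gamma_1(\varepsilon/\Gamma_i)$. Apply the base case to the last ad network $a$, with tolerance $\varepsilon/\Gamma_i$, to get a step $t''$. Then apply the induction hypothesis at $t''$ to the other $i$ ad networks, to get $t'\in[t''/\Gamma_i,t'']$. Counts do not decrease with time, so $N^\ge_{t'}(a,y)\le\varepsilon t''/\Gamma_i\le\varepsilon t'$ as well.
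\end{proof}

\begin{lemma}
\label{lem:certain}
For a locally optimal oracle, there are constants $\eta\in(0,1]$ and $C_1\ge1$ such that $U_t(a,p)\le1-\eta$ for all $a$, $p$, and $t\ge C_1t_0$.
\end{lemma}

\begin{proof}
Let $r=1+61K^2/\kappa$ and $h=\omega/(3r^K)$. Let $H(x)$ be the claim restricted to prices $p>x$. The claim $H(1)$ is empty. We show that $H(x)$ implies $H(x-h)$. The lemma follows after $\lceil1/h\rceil$ such steps.

Assume $H(x)$ with constants $\eta$ and $C_1$. Take $\Gamma$ from Lemma~\ref{lem:rare} for $\psi=h\eta^K$ and $\varepsilon=1/(4K)$. Let
\[
\eta'=\min\{\eta,\ \kappa^2h/(8\Gamma)\}\,,\qquad C_1'=2\Gamma C_1\,.
\]
Suppose that $U_t(b,p)>1-\eta'$ for some $b$, some $p>x-h$, and some $t\ge C_1't_0$. By $H(x)$, we have $p\le x$, and so $x\ge q_1\ge\omega$. We derive a contradiction in three parts.

\medskip\noindent\textbf{The optimistic value is high.}
By \eqref{eq:B2}, $N_t^\le(b,p)\le2\eta't/\kappa$. For every step $k\in[t/(2\Gamma),t]$, the other side of \eqref{eq:B2} gives $1-U_k(b,p)\le8\Gamma\eta'/\kappa^2\le h$. By local optimality,
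\[
f(A_k,U_k)\ge p\,U_k(b,p)\ge x-2h\,.
\]

\medskip\noindent\textbf{The prices are often not much higher.}
In these steps, $H(x)$ implies that $W_a\le x$ with probability at least $\eta^K$ under $U_k$. So $\phi_{k,a}(y)\ge\psi$ for all $y\ge x+h$. Apply Lemma~\ref{lem:rare} to the smallest price $y\ge x+h$ to get $t'$. If there is no such price, let $t'=t$. Call a step in $[t'/2,t')$ \emph{tight} if all of its prices are below $x+h$. There are at least $\lfloor t'/2\rfloor-t'/4\ge t'/5$ tight steps.

\medskip\noindent\textbf{There are few tight steps.}
Fix a tight step $k$, with action $((a_i),(p_i))$, and let $u_i=U_k(a_i,p_i)$. Let $m$ be the first position with $u_m=1$, or $m=K$ if there is none. Define $V_{m+1}=0$ and
\[
V_i=V_{i+1}+u_i(p_i-V_{i+1})\,,\qquad i=m,\dots,1\,.
\]
The action is sorted, so $V_{i+1}\le V_i\le p_i$. Also $V_1=f(A_k,U_k)\ge x-2h$.

Let $e_l=3hr^l$ for $l=0,\dots,K$. As $i$ goes from $1$ to $m+1$, the number $x+h-V_i$ increases from at most $e_0$ to at least $e_K=\omega$, through at most $K-1$ intermediate values. It therefore skips one of the $K$ intervals $(e_l,e_{l+1})$. So there are $i\le m$ and $l<K$ with
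\[
x+h-e_l\le V_i\le p_i<x+h\,,\qquad u_i(p_i-V_{i+1})=V_i-V_{i+1}\ge g_l\,,
\]
where $g_l=(r-1)e_l\le1$. Charge the step to the pair $(a_i,l)$. We count the steps charged to one pair, in two cases.

If $p_i>q_1$, the step is $g_l$-flat for $a_i$. This is immediate when $u_i=1$. Otherwise, note that position $i$ is reached with positive probability under $U_k$. By local optimality, lowering $p_i$ by $\Delta$ does not increase the value after sorting, and hence not before sorting either. So Lemma~\ref{lem:flat}(a) applies with $\phi(z)=z-V_{i+1}$. The interval $[x+h-e_l,x+h)$ contains at most $2e_l/\Delta$ prices. By Lemma~\ref{lem:flat}(b), each occurs in at most $5\Delta t'/(\kappa g_l)$ of the charged steps. This case contributes at most $10t'/(\kappa(r-1))$ steps.

If $p_i=q_1$, we use
\[
1-u_i=\frac{p_i-V_i}{p_i-V_{i+1}}\le\frac{e_l}{g_l}=\frac1{r-1}\,.
\]
By \eqref{eq:B2}, $N_{k+1}(a_i,q_1)\le2t'/(\kappa(r-1))$. This bounds the contribution of the second case.

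There are $K^2$ pairs. So the number of tight steps is at most $12K^2t'/(\kappa(r-1))<t'/5$, a contradiction.
\end{proof}

We now prove Theorem~\ref{thm:main}. For a locally optimal oracle, take $\eta$ and $C_1$ from Lemma~\ref{lem:certain}. For the greedy oracle, let $\eta=C_1=1$. Let $t_1=\lceil C_1t_0\rceil$. In every step $t\ge t_1$, we have $\phi_{t,a}(q_1)\ge\omega\eta^K$, and $U_t(a,q_1)\ge\kappa/2$ by \eqref{eq:B1}. So all gains are at least $g=\omega\eta^K\kappa/2$. If such a step assigns to $a$ a price above $q_1$, then Lemmas~\ref{lem:flat} and~\ref{lem:growth} give
\[
t\le\frac{4N_t^\ge(a,q_2)}{\kappa g}\le\frac{4\Lambda(g)}{\kappa g}\,t_1\,.
\]
Thus $\tau=O(t_0)$. The regret bound follows because $f(A_t,\bar w)$ is at most $1$ up to step $\tau$ and at most $q_1$ afterwards. \qed

\section{Appendix: Proof of Theorem~\ref{thm:greedy}}
\label{app:greedy}

We omit $a$ from the notation. All statements hold almost surely. In each step, $a$ is contacted with probability bounded away from zero. So a price that is assigned infinitely often is also answered infinitely often, and the strong law of large numbers applies to its answers.

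Suppose that the highest price assigned infinitely often is $p=q_j$ with $j\ge2$, and let $p'=q_{j-1}$. Then $S_t(p)-s_t(p)$ is bounded, so
\[
\frac{d_t(p)}{S_t(p)}\to\frac{1-\bar w(p)}{\bar w(p)}\,.
\]
Eventually all prices assigned to $a$ are at most $p$. Hence $D_t(p)$ grows linearly, and $U_t(p)-\hat w_t(p)\to0$ by \eqref{eq:sandwich}.

The lowest price receives no implied rejections. If it is answered infinitely often, then $\hat w_t(q_1)\ge s_t(q_1)/(s_t(q_1)+d_t(q_1))\to\bar w(q_1)$. Otherwise $\hat w_t(q_1)\to1$, because $S_t(q_1)\to\infty$. In both cases, the gain satisfies $G_t\ge q_1\bar w(q_1)-o(1)$.

In the steps that assign $p$, we have $pU_t(p)=G_t\ge p'\hat w_t(p')$. In particular, $U_t(p)$ is bounded away from zero. Along these steps, Lemma~\ref{lem:key} gives
\[
\frac{p-p'}{G_t}\ge\frac1{U_t(p)}-\frac1{\hat w_t(p')}\ge\frac{d_t(p)}{S_t(p)}-o(1)\,.
\]
In the limit, this contradicts \eqref{eq:mesh}. \qed

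\section{Appendix: Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

Let $\Delta=1/M$, $\lambda=\log n$, and $y^\ast=1/\log(n/M^2)$, so that $y^\ast=(1+o(1))/((1-2\mu)\lambda)$. Fix $\varepsilon\in(0,\mu)$. All $o(\cdot)$ terms are for $n\to\infty$ and are uniform over steps, prices, and sample paths in the event below. Let $p_t$ be the price in step $t$ and let $G_t=p_tU_t(p_t)=\max_p pU_t(p)$.

Draw in advance an independent sequence of answers for each price, to be used after the initialization. With probability $1-O(1/n)$, the following hold.
\begin{itemize}
\item[(i)] $|d_t(p)-pN_t(p)|\le\sqrt{2\lambda N_t(p)}$ for all $p\in Q$ and $t\le n+1$.
\item[(ii)] At least $M/100$ prices in $[3/4,7/8]$ have an acceptance as their first answer.
\item[(iii)] No $\lfloor\lambda^3\rfloor$ consecutive steps up to $n$ are all sales at prices of at least $1/\lambda$.
\end{itemize}
Here (i) and (ii) follow from Hoeffding's inequality, and (iii) fails with probability at most $n(1-1/\lambda)^{\lfloor\lambda^3\rfloor}$. We argue on this event.

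Let $\rho(y)$ be the first step with a rejection at a price of at most $y\in Q$. Up to and including that step, $U_t(y)=1$, so that $G_t\ge y$ and no price below $y$ is offered. Hence step $\rho(y)$ offers $y$ itself, the prices are first rejected in descending order, and
\begin{equation}
x\,U_{\rho(y)}(x)\le y\qquad\text{for all }x\in Q\,.
\label{eq:record}
\end{equation}

\begin{lemma}
\label{lem:slow}
If $y\in Q\cap[1/\lambda,1/2]$ and $\rho(y)\le n$, then $d_{\rho(y)}(y+\Delta)+1\ge M/40$ and
\[
\log\rho(y)\ge2\log M+(1-o(1))/y-O(\log\lambda)\,.
\]
\end{lemma}

\begin{proof}
Let $Z(y)$ be the number of sales at prices above $y$ before step $\rho(y)$. Consider any price $y\in[1/\lambda,3/4)$ with $\rho(y)\le n$. Let $x=y+\Delta$, $d=d_{\rho(y)}(x)$, and $s=s_{\rho(y)}(x)$. At step $\rho(y)$, we have $S(x)=Z(y)$ and $D(x)=d$. Also $Z(y)\ge Z(x)+s$.

By \eqref{eq:record}, $\hat w(x)\le U(x)\le y/x<1$ at that step. The bound on $\hat w(x)$ and formula \eqref{eq:ucb} give, respectively,
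\[
d\ge Z(y)\Delta/y\,,\qquad d+1\ge\sqrt{Z(y)}\,.
\]
By (ii), $Z(y)\ge M/100$. So $d$ is polynomially large in $n$, and (i) gives $s=(1+o(1))\,d\,(1-x)/x$.

The second bound on $d$ now yields $s\ge\sqrt{Z(y)}/4$, and hence $\sqrt{Z(y)}-\sqrt{Z(x)}\ge1/8$. Summing over prices, $\sqrt{Z(y)}\ge M/40$ for $y\le1/2$. This proves the first claim. The first bound on $d$ yields
\[
\log\frac{Z(y)}{Z(x)}\ge\frac{s}{Z(y)}\ge(1-o(1))\,\frac{\Delta(1-x)}{x^2}\,.
\]
Sum this over the prices from $1/2$ down to $y$, and use $\rho(y)\ge Z(y)$.
\end{proof}

Let $y_1$ be the smallest price that is at least $(1-\varepsilon)y^\ast$. Then $y_1\ge1/\lambda$, and Lemma~\ref{lem:slow} shows that $\rho(y_1)>n$. Therefore
\begin{equation}
p_t\ge G_t\ge(1-\varepsilon)y^\ast\ge1/\lambda\qquad\text{for all }t\le n\,.
\label{eq:low}
\end{equation}

\begin{lemma}
\label{lem:density}
If step $t\le n$ offers $x$, then
\[
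d_t(x)\le(1+o(1))\,\Delta\min\{t/x,\ S_t(x)/G_t\}+O(M\lambda^6)\,.
\]
\end{lemma}

\begin{proof}
Write $d,S,T,U$ for the values at price $x$ and step $t$. We may assume $T>0$. We have $U\ge1/\lambda$ by \eqref{eq:low}, and $b=U-S/T\le3\sqrt{\lambda/T}$ by \eqref{eq:sandwich}. By the choice of $x$ and Lemma~\ref{lem:key},
\[
\frac{xU}{x-\Delta}\ge U_t(x-\Delta)\ge(U-b)\Big(1+\frac dT\Big)\ge U\Big(1+\frac dT\Big)-2b\,.
\]
Hence $d\le T\Delta/(x-\Delta)+6\lambda^{3/2}\sqrt T$. If $T\le M^2\lambda^5$, this is $O(M\lambda^6)$. Otherwise it is $(1+o(1))\,T\Delta/x$. In that case $b=o(U)$, so $T=(1+o(1))\,Sx/G_t$. Finally, $T\le t$.
\end{proof}

The next lemma shows that the algorithm stays close to the lowest rejected price.

\begin{lemma}
\label{lem:no-return}
Let $y\in Q$ satisfy $y\le\lambda^{-1/2}$. Then $p_t\le(1+\varepsilon)y$ in all steps $t\le n$ with $\rho(y)<t\le\rho(y-\Delta)$.
\end{lemma}

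\begin{proof}
Write $\rho=\rho(y)$ and assume $\rho\le n$. Then $y\ge1/\lambda$ by \eqref{eq:low}, and $\rho\ge M^2e^{\sqrt\lambda/2}$ by Lemma~\ref{lem:slow}.

We first show that there are $o(\rho)$ rejections before step $\rho$. By (i) and the Cauchy--Schwarz inequality, $\sum_p|d_\rho(p)-pN_\rho(p)|\le\sqrt{2\lambda M\rho}=o(\rho)$. Fix $\delta\in(0,1/4)$ and split the prices into three groups.
\begin{itemize}
\item Prices up to $\delta$ have at most $\delta\rho+o(\rho)$ rejections.
\item By \eqref{eq:record}, $S_\rho(x)\le\rho y/\delta=o(\rho)$ for $x>\delta$. Prices in $(\delta,1-\delta)$ are accepted with probability at least $\delta$, so they were offered $o(\rho)$ times.
\item For each price of at least $1-\delta$, apply Lemma~\ref{lem:density} to its last offer before $\rho$. It has at most $2\Delta\rho+O(M\lambda^6)$ rejections. The total is at most $2\delta\rho+o(\rho)$.
\end{itemize}
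As $\delta$ is arbitrary, the claim follows. In particular, $S_\rho(y)\ge\rho/2$.

Now suppose that $t$ is the first step in the stated range with a price $x>(1+\varepsilon)y$. Let $T'=T_\rho(x)+1$. By \eqref{eq:record}, $S_\rho(x)\le D_\rho(x)/\varepsilon$, so $T'=o(\rho)$. Together with Lemma~\ref{lem:slow}, this gives $M/40\le T'\le\rho/100$.

Let $k\ge1$ be the number of rejections in steps $\rho,\dots,t-1$, and let $\theta=k/\rho$. All prices in these steps are below $x$. So $S_t(x)=S_\rho(x)$ and $D_t(x)=D_\rho(x)+k$. Since $U_\rho(x)<1$, formula \eqref{eq:ucb} gives
\[
U_t(x)\le U_\rho(x)\Big(1+\frac k{T'}\Big)^{-1/2}+\frac{\sqrt{\ell_t}-\sqrt{\ell_\rho}}{\sqrt{T'}}\,.
\]
By (iii), $t-\rho\le k\lambda^3$, and so $\sqrt{\ell_t}-\sqrt{\ell_\rho}\le(t-\rho)/\rho\le\theta\lambda^3$. The same difference is also at most $\sqrt{1.5\lambda}$. Using \eqref{eq:record} and the bounds on $T'$, we obtain
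\[
xU_t(x)\le y\,(1+100\theta)^{-1/2}+o(y)\min\{\theta,1\}\,.
\]

If $\theta\le1/10$, then $(1+100\theta)^{-1/2}\le1-3\theta$ by convexity, and so $xU_t(x)<y(1-2\theta)$. But $S_t(y)\ge\rho/2$ and $D_t(y)\le k$, which gives $yU_t(y)\ge y/(1+2\theta)\ge y(1-2\theta)$.

If $\theta>1/10$, then $xU_t(x)<y/2$. But $t\le\rho(y-\Delta)$, which gives $G_t\ge y-\Delta>y/2$.

In both cases the oracle does not choose $x$, a contradiction.
\end{proof}

We now prove Theorem~\ref{thm:rate}. Let $y_0$ be the largest price that is at most $\lambda^{-1/2}$, and let $t\le n$. If $t\le\rho(y_0)$, then $G_t\ge y_0$. Otherwise $\rho(y)<t\le\rho(y-\Delta)$ for some $y\le y_0$, and Lemma~\ref{lem:no-return} gives $G_t\ge y-\Delta\ge p_t/(1+2\varepsilon)$. In both cases,
\[
\frac1{G_t}\le2\sqrt\lambda+\frac{1+2\varepsilon}{p_t}\,.
\]

For $x\ge1/\lambda$, (i) gives $N_t(x)\le(1+o(1))\,d_t(x)/x+O(\lambda^4)$. Let $Y(x)=N^\ge_{n+1}(x)$, and apply Lemma~\ref{lem:density} to the last offer of $x$, if there is one. Since $S_t(x)\le Y(x)$, we get
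\[
Y(x)-Y(x+\Delta)\le c(x)Y(x)+O(M\lambda^7)\,,
\]
where
\[
c(x)=(1+o(1))\,\Delta\Big(\frac{2\sqrt\lambda}{x}+\frac{1+2\varepsilon}{x^2}\Big)=o(1)\,.
\]
Iterating from $Y(1+\Delta)=0$ shows that, for every $z\ge1/\lambda$,
\[
Y(z)\le O(M^2\lambda^7)\exp\Big((1+o(1))\sum_{x\ge z}c(x)\Big)\le M^2\,n^{o(1)}\,e^{(1+2\varepsilon)/z}\,.
\]
At $z=(1+3\varepsilon)y^\ast$, the right side is at most $n^{1-\zeta}$ for some fixed $\zeta>0$. Together with \eqref{eq:low}, this places all but $n^{1-\zeta}$ of the offered prices in $[(1-\varepsilon)y^\ast,(1+3\varepsilon)y^\ast]$.

Finally, $f(A_t,\bar w)=p_t(1-p_t)$ and $y^\ast\to0$. The complement of our event contributes $O(1)$ to the expected revenue. So the expected revenue lies between $(1-\varepsilon-o(1))\,ny^\ast$ and $(1+3\varepsilon+o(1))\,ny^\ast$. As $\varepsilon$ is arbitrary, the theorem follows. \qed

\end{document}
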